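# Spare Hankel Rows and the Limits of Input Design in Subspace Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, He and Zhao estimate Markov parameters by inverting a square input-output Hankel matrix. They choose the input to minimize the maximum identification deviation, the diameter of the set of estimates that bounded noise can produce. We ask when this deviation can be made finite. Consider a minimal system of order $m$ with $n$ outputs, and a past window of $h$ samples that determines the state. The key quantity is the number of spare rows, $r=hn-m$. If $r\ge1$, the estimate has no mean under uniform noise, for almost every fixed input. If $r=1$ and the noise bound is small, one model-free feedback decision makes the deviation proportional to that bound. If $r\ge2$, the deviation is infinite at every noise level, for every causal design that keeps the matrix almost surely invertible and excites the system uniformly at the start. Feedback still gives finite variance under small uniform noise if enough Markov parameters are estimated. The threshold between one and two spare rows also governs least squares on long records, for stable systems with white inputs and small causal noise.

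## I. Introduction

Subspace methods regress future outputs on future inputs and on a window of past data. The window stands in for the unmeasured state, and the coefficient of the future inputs is a matrix of Markov parameters.

Mao, He and Zhao [1] use exactly as many data columns as there are regressors, so that each estimate comes from one matrix inversion. They pose input design as a min-max problem, in which the input minimizes the largest distance between two estimates that bounded noise can produce. This paper studies when the value of that problem is finite.

### A. Motivation

The analysis in [1] expands the estimate around the inverse of the noise-free data matrix. That inverse can exist only if the number $hn$ of past output rows equals the order $m$. Otherwise, after a change of basis, $r=hn-m$ rows consist of noise alone. We call them *spare rows*. They are hard to avoid: the choice $h\ge m$ in [1] gives $r\ge2$ whenever $m,n\ge2$.

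The estimate depends on the past regressors only through their row space. Reducing the noise level therefore does not make spare rows harmless. If the input is fixed in advance, a spare row can imitate a row of future inputs and make the regression ill-posed.

A designer who observes the output has an advantage, since the last inputs can be chosen after the spare rows have been recorded. We ask how many spare rows this advantage can offset.

### B. Contribution

We analyze the estimator without linearizing it, for any numbers of inputs and outputs.

- **Too little feedback leaves heavy tails.** For $r\ge1$ and uniform noise, almost every fixed input gives an infinite mean error. Optimizing only the last sample of a generic scalar input leaves the variance infinite, if at least two Markov parameters are estimated and the data matrix is almost surely invertible (Theorem 1).

- **Two spare rows defeat feedback.** Causal noise can place a future input almost inside the span of the past data, under every design. For designs that satisfy an invertibility condition and an initial excitation condition, the deviation is infinite (Theorem 2).

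- **One spare row can be offset.** For $r=1$ and small noise, choosing the best of a few generic input endings gives a deviation of optimal order. For every $r\ge1$ and small uniform noise, the same rule gives a number of finite moments that grows linearly with the prediction horizon (Theorem 3).

- **More data does not move the threshold.** For a stable system with white input, least squares tolerates every small causal noise with high probability if $r\le1$. It fails at every record length if $r\ge2$ (Theorem 4).

Section II reviews earlier work and Section III states the problem. Section IV gives the lower bounds, and Section V gives the design and its analysis. Section VI contains an example and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

*1) Sensitivity of subspace estimates.* Chiuso and Picci [2] relate ill-conditioning to near-collinearity between future inputs and the state. Kaviani, Markovsky and Ossareh [3] bound the error of the subspace predictor under bounded output noise. They observe that their bound for raw data diverges as the noise tends to zero unless $r=0$, and they avoid this by a truncated singular value decomposition. Simchowitz, Boczar and Recht [4] handle delayed adversarial noise with a ridge-regularized prefilter. These upper bounds leave open whether the unregularized estimate itself can diverge.

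*2) Online input design.* Van Waarde [5] and Camlibel, van Waarde and Rapisarda [6] use feedback to obtain shortest experiments from exact data. Wang et al. [7] treat online design with noisy data in the informativity framework. These works concern the set of models consistent with the data, whereas the criterion of [1] concerns a particular estimator.

*3) Degenerate regressors.* Two explosive sequences with a common root can combine into a forward sum of innovations. This mechanism underlies the inconsistency results of Phillips and Magdalinos [8] and Sarkar and Rakhlin [9], and we borrow it in Lemma 2. The closest analogue of our threshold is due to Chen, Qian, Rakhlin and Zhivotovskiy [10]. They show that scale-invariant self-normalized martingale bounds hold in dimension one and fail in dimension two. Here the rows must also have Hankel structure, and the input may react to the noise. Our moment bounds resemble those of Kinal [11] for instrumental variables, with feedback in the role of additional instruments.

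Table I summarizes the results. To our knowledge, its last two rows are new.

**Table I.** Deviation $J$ and error tails for a small noise bound $\delta$. Tails refer to uniform noise, and $q$ is defined in (5).

| Spare rows | Almost every fixed input | Feedback |
|---|---|---|
| $r=0$ | $J=O(\delta)$ | not needed |
| $r=1$ | tail of order $\lambda^{-1}$ | $J=O(\delta)$ is attainable |
| $r\ge2$ | tail of order $\lambda^{-1}$ | $J=\infty$ for nondegenerate exciting designs; tail $O(\lambda^{-q})$ is attainable |

## III. Preliminaries and Problem Formulation

### A. Basic Model and Problem Formulation

Consider
$$
x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k), \tag{1}
$$
with $x\in\mathbb R^m$, $y\in\mathbb R^n$, $u\in\mathbb R^p$ and a fixed, arbitrary $x(0)$. For $h,t\ge1$, put
$$
G=[CA^{t-1}B,\ \dots,\ CB],\qquad s=hn+(h+t)p,\qquad T=s+h+t-1 .
$$
Let $\mathcal H_y(k;h;S)$ be the block Hankel matrix with $h$ block rows and $S$ columns that starts at $y(k)$. Define
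$$
Y_p=\mathcal H_y(0;h;S),\quad U_p=\mathcal H_u(0;h;S),\quad U_f=\mathcal H_u(h;t;S),
$$
and set $\mathcal L=[Y_p;U_p;U_f]$ and $\mathsf Y=\mathcal H_y(h+t;1;S)$.

An *estimate* $\hat G$ consists of the last $tp$ columns of any minimizer $\Theta$ of $\|\mathsf Y-\Theta\mathcal L\|_F$. We take $S=s$ unless stated otherwise. The batch then uses $u(0),\dots,u(T-1)$ and $y(0),\dots,y(T)$. When $\mathcal L$ is invertible,
$$
\hat G=\mathsf Y\mathcal L^{-1}[0;I_{tp}],
$$
which is the single-batch estimator of [1].

A *design* chooses each $u(k)$ as a measurable function of $y(0),\dots,y(k)$. Its *maximum identification deviation* is
$$
J=\sup\|\hat G_1-\hat G_2\|_F ,
$$
where the supremum is over all estimates produced by admissible noises. The problem is to decide when a design with $J<\infty$ exists.

### B. Notations and Assumptions

Columns are numbered from $0$, and semicolons stack matrices vertically. We write $\operatorname{row}M$ for the row space of $M$. "Almost every" refers to Lebesgue measure. The letters $c$ and $K$ denote positive constants that may change between occurrences.

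**Assumption 1.** The pair $(A,B)$ is controllable, and $O_c=[C;CA;\dots;CA^{h-1}]$ has rank $m\ge1$. We put $r=hn-m$.

**Assumption 2.** Inputs satisfy $\|u(k)\|_\infty\le u_M$. Admissible noises satisfy $\|w(k)\|_\infty\le\delta$ and $\|v(k)\|_\infty\le v_M$, where $\delta>0$ and $0\le v_M\le\delta$.

*Uniform noise* means that all entries of $v$ and $w$ are independent and uniform on their intervals. A design is *nondegenerate* if $\mathcal L$ is almost surely invertible under uniform noise.

Let $\bar x,\bar y$ be the noise-free response to the inputs actually applied, and put $e=y-\bar y$. The signal $e$ depends only on $(v,w)$. For a given design, it determines all the data. On a fixed horizon, $\|e\|_\infty\le K\delta$. Under uniform noise, $e$ has a density that is at most $(2\delta)^{-\dim e}$ and is bounded below on the cube $\|e\|_\infty\le\delta/2$.

## IV. Spare Rows and Maximum Identification Deviation

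### A. Structure of the Estimate

Let $O_c^L$ be a left inverse of $O_c$. Let the $r$ rows of $N=[N_0,\dots,N_{h-1}]$ form a basis of its left kernel. With $E=\mathcal H_e(0;h;S)$ and $\bar X=[\bar x(0),\dots,\bar x(S-1)]$, define
$$
P=[\bar X;U_p],\qquad Q=[P;U_f],\qquad \Omega=NE .
$$
The rows of $\Omega$ are the spare rows, and $Q$ has $s-r$ rows. Define $\hat P$ and $\hat Q$ by replacing $\bar X$ with $\bar X+O_c^LE$. Put
$$
\eta=\mathcal H_e(h+t;1;S)-CA^{h+t}O_c^LE .
$$
We write $\eta^1$ for the first row of $\eta$, and $\varphi=(u_1(k+h))_k$ for the first row of $U_f$.

Let $\mathcal R=\operatorname{row}[Y_p;U_p]$. The *margin* of the data is
$$
\gamma=\min_{\|b\|=1}\operatorname{dist}(bU_f,\mathcal R).
$$
It can be computed without a model. For invertible $\mathcal L$, it is the reciprocal of the noise gain $\|\mathcal L^{-1}[0;I_{tp}]\|_2$.

**Lemma 1.** *For every $S\ge s$, we have $\mathcal R=\operatorname{row}[\hat P;\Omega]$. The error $\hat G-G$ is the coefficient of $U_f$ in a least-squares fit of $\eta$ by $[\hat Q;\Omega]$, and*
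$$
\gamma\,\|\hat G-G\|_F\le\|\eta\|_F . \tag{2}
$$

*Proof.* We have $Y_p=O_c\bar X+\mathcal TU_p+E$ for a fixed matrix $\mathcal T$. Multiplying by the invertible matrix $[O_c^L;N]$ gives the first claim. Iterating (1) shows that the rows of $\mathsf Y-GU_f-\eta$ lie in $\operatorname{row}\hat P$, which gives the second.

Let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$. Then $(\hat G-G)U_f\Pi$ is the orthogonal projection of $\eta$ onto $\operatorname{row}(U_f\Pi)$, and (2) follows. ∎

### B. Lower Bounds on the Deviation

The first theorem covers fixed inputs ($j=0$). It also covers the subproblem treated in [1], where only the last input of the batch is free ($j=1$).

**Theorem 1.** *Let $r\ge1$, $j\in\{0,1\}$ and $j<t$. For almost every choice of $u(0),\dots,u(T-1-j)$, the following holds. For every $\delta>0$ and every nondegenerate design that begins with these inputs, uniform noise gives*
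$$
\Pr\{\|\hat G-G\|_F>\lambda\}\ge c\,\lambda^{-(jp+1)}\quad\text{for all large }\lambda .
$$

The proof is in Appendix B. In particular, $J=\infty$, and the error has an infinite moment of order $jp+1$.

That proof uses noise that imitates inputs known in advance. The next lemma shows that two spare rows need no such knowledge. For $\rho\ge2$, define
$$
\psi_k=\sum_{l\ge0}\rho^{-l}u_1(k+h+l),\qquad \epsilon=\rho^{-(S+h+t+2)}, \tag{3}
$$
where inputs after time $S+h+t-2$ are read as zero. Then $\psi=\varphi+O(1/\rho)$.

**Lemma 2.** *Let $r=2$ and $S\ge s$. There is a noise rule $e^\rho=O(1/\rho)$, with $e^\rho(k)$ an affine function of $u(0),\dots,u(k-h)$, that has the following property. Let $0\le d\le S-2$, and suppose $\|e(k)-e^\rho(k)\|_\infty\le\epsilon^3$ for all $k\le d+h$. Then the restriction of $\mathcal R$ to columns $0,\dots,d+1$ is the row space of a matrix*
$$
\big[P;\ \psi;\ (\rho^{k-d-1})_k\big]+O(\rho^{-t-1}). \tag{4}
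$$
*The implied constants are uniform over admissible inputs.*

The proof is in Appendix C. It rests on the identity
$$
\rho^k\sum_{i\ge0}\rho^{-1-i}u_1(i)-\sum_{i<k}\rho^{k-1-i}u_1(i)=\sum_{i\ge k}\rho^{k-1-i}u_1(i).
$$
The noise supplies the two causal sequences on the left. The coefficient of $\rho^k$ depends on the future, but the regression selects it afterwards.

For $r\ge2$, let $\Sigma$ be the square matrix formed by columns $r-2,\dots,h(n+p)-2$ of $[P;\varphi]$. Call a design *exciting* if $\sigma_{\min}(\Sigma)$ is bounded away from zero over all admissible noises. By Lemma 4 in Appendix A, a design is exciting whenever its first $h(n+p+1)-1$ inputs are fixed and lie outside a null set. It may use arbitrary feedback afterwards.

**Theorem 2.** *Let $r\ge2$ and $\delta>0$.*

*(a) For every design, the infimum of $\gamma$ over admissible noises is zero.*

*(b) Every nondegenerate exciting design has $J=\infty$. Moreover, under uniform noise,*
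$$
\Pr\{\|\hat G-G\|_F>\lambda\}\ge c\,\lambda^{-\kappa}\quad\text{for all large }\lambda,
$$
*where $\kappa<\infty$ depends only on $h,t,n,p$.*

The proof is in Appendix D. The design is allowed to depend on $A,B,C$ and $x(0)$.

**Remark 1.** Part (b) does not follow from part (a). A designer who knows the system might steer the ill-conditioned direction away from the noise, and the proof excludes this by a stopping rule. The noise it constructs has a very large dynamic range, and the resulting $\kappa$ is large. The obstruction concerns this estimator, and does not rule out regularized ones such as those in [3], [4].

## V. Input Design for Bounding the Deviation and the Variance

### A. Input Design Algorithm

The space $\mathcal R$ is known at time $s+h-2$, when $t$ inputs remain. The following rule makes one decision after that time.

> **Algorithm 1** (parameter $0\le j\le t$)
>
> 1. Draw a *prefix* $u(0),\dots,u(T-1-j)$ and $jp+1$ *endings*, each consisting of $j$ inputs. Draw all samples independently from a density on the input box.
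> 2. Apply the prefix and record $Y_p$.
> 3. Compute the margin that each ending would give.
> 4. Apply the first ending with the largest margin and compute $\hat G$.

Once the draw is fixed, this is a design. It uses neither the system matrices nor $m$ nor $\delta$.

### B. Performance Analysis

For $r\ge1$, put
$$
q=1+\left\lfloor\frac{p\,\max(j-r+1,0)}{2r-1}\right\rfloor\le jp+1 . \tag{5}
$$
Let $Q_i$ be the matrix $Q$ for the $i$-th ending. The next lemma says that different endings test the spare rows in independent directions.

**Lemma 3.** *Let $r\ge1$. For almost every draw, the first $s-r$ columns of each $Q_i$ are independent, and the following holds. If $\alpha_i\in\mathbb R^{1\times r}\setminus\{0\}$ and $z_i\in\ker Q_i$ satisfy*
$$
\sum_{i=1}^q\alpha_i\,\Omega(e)\,z_i=0\quad\text{for all }e, \tag{6}
$$
*then $z_1=\dots=z_q=0$.*

The proof is in Appendix E.

**Theorem 3.** *For almost every draw in Algorithm 1, there are $K,\delta_0>0$ such that the following hold for all $\delta\le\delta_0$.*

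*(a) Suppose that $r=0$, or that $r=1$ and $j=t$. Then $\|\hat G-G\|_F\le K\delta$ for every admissible noise. Hence $J\le2K\delta$.*

*(b) Suppose that $r\ge1$. Then the design is nondegenerate, and under uniform noise*
$$
\Pr\{\|\hat G-G\|_F>\lambda\delta\}\le K\lambda^{-q}\quad\text{for all }\lambda\ge1 .
$$

The proof is in Appendix F. The constants depend on the system, $x(0)$, $h$, $t$ and the draw.

**Remark 2.** The order $\delta$ in (a) is optimal. Fix $C_1$ with $C_1B\ne0$. The noise $v=0$, $w=c\delta C_1\bar x$ produces exact data of $(A,B,C+c\delta C_1)$, so every design has $J\ge c'\delta$ for small $\delta$. The exponent in (b) matches Theorem 1 for $j=0$ and every $r\ge1$. It also matches for $j=r=1<t$.

**Remark 3.** Variance and maximum deviation are treated as equivalent criteria in [1]. Spare rows separate them. Let $r\ge2$, $j=t$ and $(t-r+1)p\ge4r-2$. Then $q\ge3$, so Algorithm 1 has variance $O(\delta^2)$ under small uniform noise. For almost every draw it is also exciting, so its deviation is infinite.

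Finally, we allow more columns than regressors. Call a noise *causal* if $w(k)$ and $v(k-1)$ depend only on $u(0),\dots,u(k-1)$ and on randomness independent of the input.

**Theorem 4.** *Let $S\ge s$, and let the inputs be i.i.d. with a density on the input box.*

*(a) Suppose $r\le1$ and $A$ is Schur stable. There are $K,\delta_0>0$, independent of $S$, such that every admissible causal noise with $\delta\le\delta_0$ satisfies*
$$
\Pr\{\|\hat G-G\|_F>K\delta\}\le\exp\!\big(-S/(16T)\big).
$$

*(b) Suppose $r\ge2$, with $A$ stable or not. For every $S\ge s$ and $\delta>0$, there is a sequence of admissible causal noise rules along which $\|\hat G-G\|_F\to\infty$ almost surely. These rules have $v=0$, and $w(k)$ uses only inputs up to time $k-h$.*

The proof is in Appendix G.

## VI. Example

Take a minimal fourth-order system with one input and one output, the dimensions simulated in [1]. Let $t=9$, let the noise be small, and take generic draws.

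- For $h=4$ there is no spare row, and a fixed input gives $J=O(\delta)$.
- For $h=5$ and uniform noise, a fixed input gives an infinite mean error. Any nondegenerate choice of the last input leaves the variance infinite. Choosing the best of ten endings of length nine restores $J=O(\delta)$.
- For $h=6$, the same rule has $q=3$ and hence finite variance. No nondegenerate exciting design has finite deviation.

## VII. Conclusion

For small noise, feedback offsets one spare Hankel row in the worst case. Two spare rows let causal noise imitate future inputs, and no nondegenerate exciting design then bounds the deviation. Finite variance remains attainable when the prediction horizon is long enough.

Three questions remain open: i) whether a design outside this class can have finite deviation for $r\ge2$, despite Theorem 2(a); ii) the best tail exponent for $r\ge2$; iii) the dependence of the constants in Theorem 3 on the dimensions.

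## Appendix

### A. Two Auxiliary Lemmas

**Lemma 4.** *Fix $\ell_1,\dots,\ell_p\ge1$. Let $\xi_k\in\mathbb R^\nu$ stack $\bar x(k)$ and the samples $u_i(k),\dots,u_i(k+\ell_i-1)$ for $i\le p$. For each $k_0$, the vectors $\xi_{k_0},\dots,\xi_{k_0+\nu-1}$ are independent for almost every input.*

*Proof.* We use the argument of Hautus [12]. The vector $\xi_k$ is the state of a system $(\mathcal A,\mathcal B)$ with input $(u_i(k+\ell_i))_i$. This system is controllable, since it is obtained from $(A,B)$ by adding input delays.

Choose $\xi_{k_0}\ne0$. Suppose the vectors chosen so far span a proper subspace $V$, and no input moves the next vector out of $V$. Then $V$ contains $\operatorname{im}\mathcal B$ and is $\mathcal A$-invariant, contradicting controllability. The determinant is therefore a nonzero polynomial in the inputs. ∎

The next lemma lets the noise use up unwanted spare rows.

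**Lemma 5.** *Let $0\le a\le r$ and $\tau>0$. There is a deterministic signal $e^*(k)=\sum_{i=1}^a\zeta_i\vartheta_i^k$ with $\|e^*\|_\infty\le\delta/4$ and the following properties. Appending the states $\vartheta_i^k$ gives a realization of $\bar y+e^*$ with the same $G$, with $O_c$ of full column rank, and with $r-a$ spare rows. The new rows of $\bar X$ span the row space of a matrix within $\tau$ of $[I_a\ 0]$.*

*Proof.* The vectors $(\zeta;\vartheta\zeta;\dots;\vartheta^{h-1}\zeta)$ span $\mathbb R^{hn}$ as $\zeta$ ranges over $\mathbb R^n$ and $\vartheta$ over any infinite set. We can therefore append $a$ of them to $O_c$, increasing its rank each time, with distinct and arbitrarily small $\vartheta_i$. Scale the $\zeta_i$ to make $e^*$ small. The new states are not driven by $u$, so $G$ is unchanged.

Multiply the new rows by the inverse of their leading Vandermonde block. Column $k$ becomes the coefficient vector of $x^k\bmod\prod_i(x-\vartheta_i)$. This matrix tends to $[I_a\ 0]$ as the $\vartheta_i$ tend to zero. ∎

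We use Lemma 5 as follows. Suppose a bounded family of $\nu$-row matrices has uniformly invertible blocks in columns $a,\dots,a+\nu-1$. For small $\tau$, appending the new rows makes the first $a+\nu$ columns uniformly invertible.

After this reduction, all symbols refer to the new realization. In particular, $e$ denotes the remaining noise, whose density is bounded below on $\|e\|_\infty\le\delta/4$. Lemmas 1 and 2 still apply, because they do not use controllability. Constants in the lower bounds may depend on $\delta$.

### B. Proof of Theorem 1

Columns $r-1,\dots,s-2$ of $Q$ do not involve the last input. By Lemma 4, they are independent for almost every choice of the fixed inputs. By Lemma 5 we may therefore assume that $r=1$ and that the first $s-1$ columns of $Q$ are independent.

Let $Q'$ and $\hat Q'$ be $Q$ and $\hat Q$ without their last $jp$ rows. They involve only the fixed inputs, and they contain $\varphi$ because $j<t$. Choose a constant matrix $W$ with $jp+1$ rows such that $[Q';W]$ is invertible. For small $e$, write
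$$
\Omega=b\,\hat Q'+\nu W .
$$
The linear map $e\mapsto\Omega$ is onto, because its transpose is multiplication by a nonzero polynomial. Hence $(b,\nu)$, as a function of $e(0),\dots,e(s+h-2)$, is a submersion near $0$.

Choose a point close to $0$ at which $\nu=0$ and the coefficient $b_\varphi$ of $\varphi$ is nonzero. On a small ball around it, $|b_\varphi|\ge c$. For small $\tau$, the part of this ball where $\|\nu\|\le\tau$ has volume at least $c\tau^{jp+1}$.

Let $z\in\ker\hat Q$ have last entry $1$. Then $\|z\|\le K$ for every admissible last input. The variable $e_1(T)$ affects no input in the batch and enters $\eta^1z$ with coefficient $1$. So $|\eta^1z|\ge\delta/8$ for at least half of its values in $[-\delta/4,\delta/4]$. All these conditions hold together with probability at least $c\tau^{jp+1}$.

On this event $\mathcal L$ is almost surely invertible, so the fit is exact:
$$
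\eta^1=a\hat Q+\beta\Omega=(a+\beta b)\hat Q+\beta\nu W .
$$
Here $b$ is padded with zeros. Multiplying by $z$ gives $|\beta|\ge c/\tau$. The first $s-1$ columns give $\|a+\beta b\|\le K(1+|\beta|\tau)$. Thus, for small $\tau$,
$$
|a_\varphi|\ge|\beta|(c-K\tau)-K\ge c'/\tau .
$$
By Lemma 1, $a_\varphi$ is an entry of $\hat G-G$. Take $\tau=c'/(2\lambda)$. ∎

### C. Proof of Lemma 2

Put $f_k=\rho^k$ and $g_k=\sum_{i<k}\rho^{k-1-i}u_1(i)$. We first arrange that the spare rows span approximately the same space as $f$ and $g$.

*Case 1: $\operatorname{rank}N_{h-1}=2$.* Column $k$ of $\Omega$ can be assigned freely through $e(k+h-1)$. Assign it the value $(\epsilon f_k;\epsilon^2g_k)$. For the actual noise, let $f'$ and $g'$ be the two rows of $\Omega$ divided by $\epsilon$ and $\epsilon^2$, respectively.

*Case 2: $\operatorname{rank}N_{h-1}<2$.* The left kernel of $O_c$ contains a nonzero row $(a_0,\dots,a_{h-2},0)$. Multiplying $\sum_la_lCA^l=0$ by $A$ shows that it also contains the shift $(0,a_0,\dots,a_{h-2})$. We have $a_{h-2}\ne0$, since otherwise a second shift would give three independent rows.

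Take these two rows as $N$. Column $k$ of $\Omega$ is then $(\omega_k;\omega_{k+1})$, where $\omega_k=\sum_la_le(k+l)$ can be assigned through $e(k+h-2)$. Assign
$$
\omega_0=\epsilon,\qquad \omega_{k+1}=\rho\omega_k+\epsilon^2g_k .
$$
For the actual noise, put $f'_k=\omega_k/\epsilon$ and $g'_k=(\omega_{k+1}-\rho\omega_k)/\epsilon^2$.

In both cases, obtain $e^\rho$ by solving the assignments with a fixed right inverse and setting all unassigned samples to zero. Then $e^\rho(k)$ is affine in $u(0),\dots,u(k-h)$, and $e^\rho=O(\epsilon\rho^S)$. Under the hypothesis on $e$, the differences $f'-f$, $g'-g$ and $\hat P-P$ are $O(\epsilon\rho^S)$ on columns $0,\dots,d+1$.

Let $\theta=\sum_{i\ge0}\rho^{-1-i}u_1(i)$, which is bounded. We have
$$
\rho^{h+1}(\theta f_k-g_k)-\sum_{l=0}^{h-1}\rho^{h-l}u_1(k+l)=\psi_k .
$$
The subtracted sum is a combination of rows of $U_p$. In $[\hat P;g';f']$, replace $g'$ by the same expression formed from $f'$ and $g'$, and divide $f'$ by $\rho^{d+1}$. These row operations are invertible. The resulting error is $O(\epsilon\rho^{S+h+1})=O(\rho^{-t-1})$, which proves (4). ∎

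### D. Proof of Theorem 2

By Lemma 5 we may assume $r=2$. For (a), take $e=e^\rho$ and $d=s-2$ in Lemma 2. Then $\operatorname{dist}(\varphi,\mathcal R)=O(1/\rho)$.

For (b), put $\mu=h(n+p)-1$. After the reduction, the first $\mu$ columns of $[P;\varphi]$ form a uniformly invertible matrix, and $Q$ has $s-2$ rows. The constants below do not depend on $\rho$ or on the noise.

*Step 1: a stopping rule.* Let $Q_{\le d}$ consist of columns $0,\dots,d$ of $Q$, and put
$$
\Delta_d^2=\min\big\{\|Q_{\le d}z\|^2+\rho^{-2}\|z\|^2:\ z\in\mathbb R^{d+1},\ z_d=1\big\}.
$$
These numbers are the squared Gram-Schmidt lengths of the columns of $[Q;\rho^{-1}I]$. The matrix $Q_{\le s-2}$ is bounded and has more columns than rows, so
$$
\prod_{d=0}^{s-2}\Delta_d=\det\big(Q_{\le s-2}^\top Q_{\le s-2}+\rho^{-2}I\big)^{1/2}\le K_1/\rho .
$$
From now on, let $d\le s-2$ be the first index with $\Delta_d\le(K_1/\rho)^{1/(s-1)}$. It is recognized from the inputs up to time $d+h+t-1$. The numbers $\Delta_0,\dots,\Delta_{\mu-1}$ are bounded below, so $d\ge\mu$ for large $\rho$.

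*Step 2: the noise.* Follow the rule $e^\rho$, but add a pulse $\delta/8$ to the first output at time $d+h+t$. This rule is causal.

Let $\mathcal E$ be the set of noises whose entries stay within $\epsilon^3$ of this rule at times $0,\dots,T$, with the rule evaluated on the inputs actually applied. By Fubini's theorem, $\mathcal E$ has volume $(2\epsilon^3)^{n(T+1)}$. For large $\rho$ it lies in $\|e\|_\infty\le\delta/4$. On $\mathcal E$,
$$
\eta^1_k=O(1/\rho)\ \ (k<d),\qquad \eta^1_d=\delta/8+O(1/\rho),\qquad \eta^1_{d+1}=O(1). \tag{7}
$$

*Step 3: the error.* For almost every $e\in\mathcal E$, the matrix $\mathcal L$ is invertible. Let $b$ be the first row of $\hat G-G$. The fit is exact, so $\eta^1-bU_f\in\mathcal R$.

The pulse comes after time $d+h$, so Lemma 2 applies. It gives coefficients $\mathbf c=(a,\beta,\alpha)$ such that, for $k\le d+1$,
$$
\eta^1_k=(bU_f+aP+\beta\varphi)_k+\alpha\,\mathbf 1\{k=d+1\}+O(\|\mathbf c\|/\rho). \tag{8}
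$$
The first $\mu$ columns give $\|(a,\beta)\|\le K(1+\|b\|+\|\mathbf c\|/\rho)$. Column $d+1$ then gives a bound of the same form for $|\alpha|$. Hence $\|\mathbf c\|\le K(1+\|b\|)$ for large $\rho$.

Let $z$ attain the minimum that defines $\Delta_d$. Then $\|Q_{\le d}z\|\le\Delta_d$ and $\|z\|/\rho\le\Delta_d$. Multiply (8) by $z_k$ and sum over $k\le d$. Since $U_f$, $P$ and $\varphi$ consist of rows of $Q$, (7) yields
$$
\delta/8\le K(1+\|b\|)\,\Delta_d .
$$
Therefore $\|b\|\ge c\rho^{1/(s-1)}$ for large $\rho$, on an event of probability at least $c\,\epsilon^{3n(T+1)}$. This proves the tail bound with $\kappa=3n(T+1)(T+3)(s-1)$. The set of estimates is thus unbounded, so $J=\infty$. ∎

### E. Proof of Lemma 3

The rank statement follows from Lemma 4. Identify $z$ with the polynomial $z(x)=\sum_kz_kx^k$, and put $N(x)=\sum_lN_lx^l$. Every nonzero $z\in\ker Q_i$ then has degree at least $s-r$. Condition (6) reads
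$$
\sum_{i=1}^q z_i(x)\,\alpha_iN(x)=0 .
$$
A summand with $z_i\ne0$ is nonzero. So if the conclusion fails, the largest index $i$ with $z_i\ne0$ satisfies $i\ge2$. Fix such an $i$, the prefix, and the earlier endings. We show that failure confines the $i$-th ending to a null set.

Each earlier summand ranges over a semialgebraic cone of dimension at most $2r-1$. Their sums form a cone of dimension at most $(q-1)(2r-1)$. The polynomial $z_i$ divides a nonzero element of this cone, and a nonzero vector polynomial has finitely many monic divisors. After normalization to be monic, $z_i$ therefore lies in a semialgebraic set of dimension at most
$$
(q-1)(2r-1)-1\le(j-r+1)p-1 .
$$

Now fix a monic $z$ of degree $d$, where $s-r\le d\le s-1$. The equation $Qz=0$ determines each of $u(d),\dots,u(d+h+t-1)$ from earlier inputs. Of these samples, $d-s+1+j\ge j-r+1$ belong to the ending. The compatible endings thus lie in an affine subspace of codimension at least $(j-r+1)p$.

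The union of these subspaces over the possible $z$ has dimension at most $jp-1$, so it is null in $\mathbb R^{jp}$. Fubini's theorem completes the proof. ∎

### F. Proof of Theorem 3

Fix a draw as in Lemma 3. If $r=0$, use Lemma 4 instead, so that each $Q_i$ is invertible.

For $\hat P$ near $P$, the first $s-r$ columns of $\hat Q_i$ remain uniformly invertible. So there is a bounded matrix $R_i$ with $\hat Q_iR_i=[0;I_{tp}]$. There is also a basis matrix $Z_i$ of $\ker\hat Q_i$, with last $r$ rows equal to $I_r$, that depends smoothly on $\hat P$. If $M_i=\Omega Z_i$ is invertible, put
$$
R_i'=R_i-Z_iM_i^{-1}\Omega R_i . \tag{9}
$$
Every row of $\mathcal R$ annihilates $R_i'$, and $U_fR_i'=I$. The margin of the $i$-th ending is therefore at least $1/\|R_i'\|_2$.

*(a)* We prove the following statement.

> (★) There is $c>0$ such that, for every $\hat P$ within $c$ of $P$ and every $\Omega\in\mathbb R^{r\times s}$, some ending has margin at least $c$.

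For $r=0$, use $R_i$ in place of $R_i'$.

For $r=1$ and $j=t$, we have $q=tp+1=\dim\ker P$. By Lemma 3, the vectors $Z_1,\dots,Z_q$ are independent at $\hat P=P$. For nearby $\hat P$, they form a uniformly conditioned basis of $\ker\hat P$.

Choose $i$ to maximize $|\Omega Z_i|$. The columns of $R_i$ lie in $\ker\hat P$, so $\|\Omega R_i\|\le K|\Omega Z_i|$. Hence (9) is bounded independently of $\Omega$. If the maximum is zero, then $\Omega R_i=0$ and we use $R_i$ itself. This proves (★).

Since $\|\hat P-P\|\le K\delta$ and $\|\eta\|_F\le K\delta$, part (a) follows from (2).

*(b)* We have $\|\Omega\|,\|M_i\|\le K\delta$. By (9), the $i$-th margin is at least $c\,\sigma_{\min}(M_i)/\delta$. By (2), an error larger than $\lambda\delta$ therefore forces
$$
\sigma_{\min}(M_i)\le K\delta/\lambda\quad\text{for all }i\le q. \tag{10}
$$
Take a $\lambda^{-1}$-net of the unit sphere of $\mathbb R^r$ with at most $K\lambda^{r-1}$ points. If (10) holds, there are net points $\alpha_1,\dots,\alpha_q$ such that
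$$
\Phi(e)=(\alpha_1M_1,\dots,\alpha_qM_q)\in\mathbb R^{qr}
$$
has norm at most $K\delta/\lambda$.

Lemma 3 says that the derivative $D\Phi(0)$ is onto. By compactness, this holds uniformly over unit vectors $\alpha_i$. The second derivatives of $\Phi$ are uniformly bounded near $0$. So, for small $\delta$,
$$
\|\Phi(e)-\Phi(e')\|\ge c\|e-e'\|
$$
whenever $e,e'$ lie in the cube of radius $K\delta$ and $e-e'\perp\ker D\Phi(0)$.

Each $qr$-dimensional slice orthogonal to this kernel therefore meets $\{\|\Phi\|\le K\delta/\lambda\}$, within the cube, in a set of diameter $O(\delta/\lambda)$. Fubini's theorem and the density bound give probability at most $K\lambda^{-qr}$. A union bound over the $K\lambda^{q(r-1)}$ choices of net points gives $K\lambda^{-q}$.

The same argument applied to any single ending shows that its $M_i$ is almost surely invertible. So $\det\mathcal L$ is a nonzero polynomial in $e$ for each ending, and the design is nondegenerate at every noise level. ∎

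### G. Proof of Theorem 4

*(a)* Condition on the independent randomness of the noise. By stability, $\bar x(k)$ stays in a compact set and $\|e(k)\|\le K\delta$ for all $k$.

Consider the windows of $s$ columns that start at $0,T,2T,\dots$. There are $L\ge S/(2T)$ of them, and they use disjoint sets of inputs. By the definition of the margin, $\gamma^2$ is at least the sum of the squared margins of the windows.

Put $q=tp+1$. Fix a starting state $x$, and draw a prefix and $q$ endings of length $t$ from the input law. There is $c_x>0$ such that (★) holds with constant $c_x$ with probability at least $1-2^{-q}$. If the actual starting state is close to $x$ and $\delta$ is small, then $\hat P$ is within $c_x$ of the matrix $P$ generated from $x$. A finite cover of the compact set gives common constants $c$ and $\delta_0$.

Now condition on all inputs before a given window. By causality, the prefix of the window determines its $\hat P$ and $\Omega$. Let $\theta$ be the probability, given the prefix, that a random ending has margin below $c$. Then $\theta^q$ is the conditional probability that $q$ independent endings all fail. So $\mathbb E\theta^q\le2^{-q}$, and Jensen's inequality gives $\mathbb E\theta\le1/2$.

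Each window thus has margin at least $c$ with conditional probability at least $1/2$. By the Azuma-Hoeffding inequality, at least $L/4$ windows do so, except with probability at most $\exp(-L/8)$. In that case $\gamma\ge c'\sqrt S$. Since $\|\eta\|_F\le K\delta\sqrt S$, the claim follows from (2).

*(b)* By Lemma 4, choose one input for which columns $r-2,\dots,s-3$ of $Q$ are independent. Apply Lemma 5 for this input to reduce to $r=2$. The determinant of the first $s-2$ columns of the new $Q$ is then a nonzero polynomial in the input, so it is almost surely nonzero.

Use the rule $e^\rho$, and add a pulse $\delta/8$ to the first output at time $S+h+t-2$. Write $\mathbf e_k$ for the $k$-th unit row. Then $\eta^1\to(\delta/8)\mathbf e_{S-2}$ as $\rho\to\infty$.

Put $\chi_k=u_1(k+h+t)$ for $k\le S-2$, and $\chi_{S-1}=0$. By (3),
$$
\psi=b_\rho U_f+\rho^{-t}\big(\chi+O(1/\rho)\big),\qquad\|b_\rho\|\ge1 .
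$$
Apply Lemma 2 with $d=S-2$, and let $\psi'\in\mathcal R$ be the row of (4) that approximates $\psi$. In the regression, replace $\psi'$ by $\chi'=\rho^t(\psi'-b_\rho U_f)$. The regressors then converge to $[Q;\chi;\mathbf e_{S-1}]$.

In the limiting regression, the row $\mathbf e_{S-1}$ removes the last column. On the remaining columns, let $\chi^\perp$ be the component of $\chi$ orthogonal to the rows of $Q$. The variable $\chi_{S-2}=u_1(S+h+t-2)$ occurs nowhere else in these columns. Also, $\mathbf e_{S-2}$ is not in the row space of $Q$ there, because the first $S-2$ columns of $Q$ have full row rank. So $\chi^\perp_{S-2}$ is a nonconstant affine function of that variable, and it is almost surely nonzero.

The limiting regressors therefore have full row rank, and the regression coefficients converge. The coefficient $\beta_\rho$ of $\chi'$ tends to
$$
(\delta/8)\,\chi^\perp_{S-2}/\|\chi^\perp\|^2\ne0 .
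$$
Returning from $\chi'$ to $\psi'$ shows that the first row of $\hat G-G$ is a bounded vector minus $\beta_\rho\rho^tb_\rho$. Its norm tends to infinity. ∎
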